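# Proportion of Nonzero Singular Values: A Universal Oracle Equivalence and the Threshold for Counting Faint Off-Grid Sinusoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin (2008) showed that nonzero normal means can be counted when they are far too small to be found one by one. His construction works coordinate by coordinate, so it needs a known basis in which the signal is sparse. Sinusoids with unknown frequencies have no such basis.

We remove this requirement by treating the count as a rank. For a matrix observed in additive Gaussian noise with any known covariance, we construct an exactly unbiased estimator of the phase function of its singular values. Its fluctuations obey the same bound as in the scalar case. Suppose the noise has unit level and effective size $N$, the nonzero singular values are at least $\delta$, and their proportion has a lower bound that tends to zero more slowly than every power of $N$. Then the largest minimax relative error over all noise structures is $\operatorname{sech}(\delta\sqrt{\log N})+o(1)$, and the normal means problem attains it.

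We then consider $k\ge n^{1-\beta}$ sinusoids, $0<\beta<1/2$, in $n$ samples of standard white Gaussian noise. The frequencies are at least $\eta/n$ apart, for any fixed $\eta>0$, and their gaps average locally at least $\Delta/n$. For $\Delta>2$, the number $k$ can be estimated with uniformly vanishing relative error if and only if the smallest allowed energy $\delta^2$ satisfies $\delta^2\log n\to\infty$. No upper bound on the amplitudes is needed. For $\Delta<2$, no signal strength suffices. We give extensions to an unknown noise level, non-Gaussian noise, images, and change points.

**Keywords:** Hankel matrix, Line spectrum, Minimax risk, Phase function, Rank, Uniform consistency.

## 1 Introduction

Suppose we observe

$$y_l=\frac1{\sqrt n}\sum_{j=1}^k\mu_j\,e(f_jl)+z_l,\qquad l=0,\dots,n-1,\tag{1.1}$$

where $e(x)=e^{2\pi ix}$ and the real and imaginary parts of the $z_l$ are independent $N(0,1)$. The frequencies $f_j\in\mathbb R/\mathbb Z$ are distinct, and the amplitudes $\mu_j$ are nonzero complex numbers. The $j$-th sinusoid has total energy $|\mu_j|^2$. All parameters are unknown, and the goal is to estimate $k$.

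If the frequencies lie on the grid $\{0,1/n,2/n,\dots\}$, a discrete Fourier transform turns (1.1) into a problem of $n$ normal means. A mean must be of order $\sqrt{\log n}$ to stand out from the noise. Jin (2008) discovered that counting needs much less. When the proportion of nonzero means is at least $n^{-\beta}$ with $\beta<1/2$, his estimators are ratio consistent for means only slightly larger than $1/\sqrt{\log n}$.

Off the grid, that argument is unavailable. Each sinusoid leaks into every Fourier coefficient, so typically no mean is zero. The leakage from a strong sinusoid can also exceed a faint one by an arbitrary factor. This paper shows that Jin's phenomenon survives, and that it holds for the rank of a matrix under every Gaussian noise of large effective size.

### 1.1 Counting faint signals: motivations

In the following problems, the number of signals is the rank of a matrix that depends linearly on the noiseless data.

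**Line spectra and point sources.** Model (1.1) also describes point sources at positions $f_j$, seen by an instrument that records $n$ Fourier coefficients. Astronomers have long tried to count sources too faint to be catalogued, usually by assuming that they are scattered at random (Scheuer, 1957). For arbitrary positions and $k\le n/2$, the number of sources is the rank of the Hankel matrix of the noiseless samples.

**Change points.** The differences of a piecewise constant sequence are point sources. Their number is the rank of a Toeplitz matrix of Fourier coefficients.

**Linear systems.** The order of a linear system is the rank of a sufficiently large Hankel matrix of its impulse response.

In each case the entries of the noise matrix are strongly dependent, since about $n^2$ entries are built from about $n$ random variables.

### 1.2 Ideas and a preliminary inequality

Jin's starting point is scaling invariance: multiplying each mean by its own nonzero constant leaves the count unchanged. The matrix form of this property is that $A\mapsto PAQ$ preserves rank for invertible $P$ and $Q$. This suggests applying his phase function to the singular values of $A$.

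The difficulty is to remove the noise. For $X\sim N(u,1)$, the statistic $e^{t^2/2}\cos(tX)$ is unbiased for $\cos(tu)$, because the characteristic function factors. There is no such factorization for matrices that do not commute. However, the statistic has a second expression,

$$e^{t^2/2}\cos(tX)=E'\cos\big(t(X+ig')\big),$$

where $E'$ averages over an independent $g'\sim N(0,1)$. This one makes sense for matrices. It leads to exponentials of matrices that are not normal, and bounding these draw by draw loses a factor that grows with the dimension. The next theorem shows that nothing is lost after averaging. Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

**Theorem 1.1** *Let $H,C_1,\dots,C_p$ be Hermitian matrices of the same size, with $\|\sum_lC_l^2\|\le1$. Let $G=\sum_lg_lC_l$, where the $g_l$ are independent $N(0,1)$. For every real $s$,*

$$\big\|E\exp(iH+sG)\big\|\le e^{s^2/2}.$$

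*Also, $\|EG^4\|\le3$.*

Equality holds for scalars with $\sum_lC_l^2=1$.

### 1.3 Content of this paper

Section 2 constructs the oracle equivalence and its estimator, studies the minimax error, solves the counting problem for (1.1), and reviews related work. Section 3 gives four extensions. Section 4 discusses computation and open questions. All theorems are proved in Section 5.

## 2 Main results

### 2.1 The oracle equivalence of the rank

We observe the complex $m\times m$ matrix

$$Y=A+W,\qquad W=\sum_{l=1}^pg_lB_l,\tag{2.1}$$

where the $B_l$ are known and the $g_l$ are independent $N(0,1)$. Every centered Gaussian matrix has this form, and rectangular matrices can be padded with zeros. Write $s_1(A)\ge\dots\ge s_m(A)$ for the singular values. The estimand is

$$\epsilon(A)=\operatorname{rank}(A)/m.$$

**Definition 1.** The noise has *effective size* $N$, a positive integer, if

$$\|EWW^*\|\le1,\qquad\|EW^*W\|\le1,\qquad E|\operatorname{tr}(W^*M)|^2\le\frac mN\|M\|_F^2\quad\text{for all }M.\tag{2.2}$$

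The first two conditions only fix the noise level. The third measures how much averaging the noise allows. For example, $W=gI$ has effective size 1. The problem of $N$ normal means is the case where $A$ is real and diagonal and $W=\operatorname{diag}(g_1,\dots,g_N)$, which has effective size $N$.

Let $\omega$ be a symmetric probability measure on $[-1,1]$. Following Jin (2008), define

$$\psi(u;t)=\int e^{it\xi u}\,\omega(d\xi),\qquad\varphi(t;A)=\frac1m\sum_{j=1}^m\big[1-\psi(s_j(A);t)\big].$$

We call $\varphi$ the *phase function*. For a matrix $M$, let $\widetilde M=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$. This is Hermitian, with eigenvalues $\pm s_j(M)$. The *empirical phase function* is

$$\hat\varphi(t)=1-\frac1{2m}\,E'\operatorname{tr}\psi\big(\widetilde Y+i\widetilde W';t\big).\tag{2.3}$$

Here $E'$ averages over an independent copy $W'$ of $W$, and the entire function $\psi(\cdot\,;t)$ acts on matrices through its power series. For normal means, (2.3) is exactly Jin's estimator.

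**Theorem 2.1** *Suppose $W$ has effective size $N$. Fix $t>0$ and put $v=te^{t^2/2}/\sqrt N$. For every $A$, the statistic $\hat\varphi(t)$ is real, and*

$$E\hat\varphi(t)=\varphi(t;A),\qquad\operatorname{Var}\hat\varphi(t)\le v^2,\qquad P\big\{\pm(\hat\varphi(t)-\varphi(t;A))>xv\big\}\le e^{-x^2/2}\quad(x>0).$$

The bounds involve neither the dimension nor the size of $A$. We use two choices of $\omega$.

**Example A.** (Triangle). For the density $1-|\xi|$, we have $\psi(u;t)=2(1-\cos tu)/(tu)^2$, so $0\le\psi\le\min\{1,4/(tu)^2\}$. Hence

$$\epsilon(A)=\sup_t\varphi(t;A)\quad\text{for every matrix }A.$$

This is the universal oracle equivalence of the rank. By Theorem 2.1, $\hat\varphi(t)-v\sqrt{2\log(1/\alpha)}$ is a lower confidence bound for $\epsilon(A)$ at level $1-\alpha$, with no assumption on $A$.

**Example B.** (Chebyshev). Given $\delta,t>0$, Lemma 5.1 supplies an $\omega$ for which

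$$\psi(u;t)=\frac{\cos\big(t\sqrt{u^2-\delta^2}\big)}{\cosh(\delta t)}.$$

Here $|\psi(u;t)|\le\operatorname{sech}(\delta t)$ whenever $|u|\ge\delta$.

### 2.2 Uniformly consistent estimation and the minimax error

Let $\Theta(\epsilon_N,\delta)$ be the set of matrices with $\epsilon(A)\ge\epsilon_N$ whose nonzero singular values are all at least $\delta$. On this set, Theorem 2.1 and Example B give

$$E\left|\frac{\hat\varphi(t)}{\epsilon(A)}-1\right|\le\operatorname{sech}(\delta t)+\frac{te^{t^2/2}}{\epsilon_N\sqrt N}.\tag{2.4}$$

With Example A, the first term becomes $4/(\delta t)^2$. For large $N$, we choose the frequency $t_N$ by

$$t_N^2=\log(N\epsilon_N^2)-8\log\log N.\tag{2.5}$$

For a given noise, the minimax relative error is $\inf_{\hat\epsilon}\sup_{A\in\Theta}E|\hat\epsilon/\epsilon(A)-1|$. Let $R_N^*$ be its supremum over all dimensions $m$ and all Gaussian noises of effective size $N$. Let $R_N^{\rm means}$ be its value for $N$ normal means, with $A$ restricted to be real and diagonal.

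**Theorem 2.2** *Suppose $\epsilon_N\to0$ and $\log(1/\epsilon_N)/\log N\to\beta\in[0,1/2)$. For any sequence $\delta_N>0$,*

$$\operatorname{sech}\Big(\delta_N\sqrt{(1-\beta)\log N}\Big)-o(1)\le R_N^{\rm means}\le R_N^*\le\operatorname{sech}\Big(\delta_N\sqrt{(1-2\beta)\log N}\Big)+o(1).$$

*In particular, when $\beta=0$, both errors equal $\operatorname{sech}(\delta_N\sqrt{\log N})+o(1)$.*

Thus, for $\beta=0$, the normal means problem is asymptotically the hardest Gaussian rank problem of its effective size, and its minimax error is known exactly. For every $\beta<1/2$, the condition $\delta_N\sqrt{\log N}\to\infty$ suffices for uniform consistency under all these noises.

### 2.3 Counting sinusoids

Extend the frequencies in (1.1) to an increasing sequence with $f_{j+k}=f_j+1$. Fix an integer $q\ge1$ and constants $0<\eta\le\Delta$, and assume that for all $j$,

$$f_{j+1}-f_j\ge\eta/n,\qquad f_{j+q}-f_j\ge q\Delta/n.\tag{2.6}$$

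The constant $\eta$ may be arbitrarily small, so neighbors may lie well inside the Rayleigh length $1/n$. The second condition limits only the local density.

Let $R_n^{\sin}$ be the minimax value of $E|\hat k/k-1|$ over all signals that satisfy (2.6), $k\ge n^{1-\beta}$ and $\min_j|\mu_j|\ge\delta_n$. To estimate $k$, put $m=\lceil n/2\rceil$ and form the Hankel matrix

$$Y=\frac1{\sqrt{2m}}\,(y_{a+a'})_{0\le a,a'<m}.\tag{2.7}$$

Set $\hat k=m\hat\varphi(t_N)$, using $N=m$ and $\epsilon_N=n^{1-\beta}/m$ in (2.5).

**Theorem 2.3** *Fix $q,\eta,\Delta$ and $0<\beta<1/2$.*

*(a) If $\Delta>2$, there is a constant $c=c(q,\eta,\Delta,\beta)>0$ such that, for any sequence $\delta_n>0$,*

$$\operatorname{sech}\big(\delta_n\sqrt{\log n}\big)-o(1)\le R_n^{\sin}\le\operatorname{sech}\big(c\,\delta_n\sqrt{\log n}\big)+o(1).$$

*Hence $R_n^{\sin}\to0$ if and only if $\delta_n\sqrt{\log n}\to\infty$. In that case $\hat k$ with the triangle density is uniformly consistent. This estimator does not use $q,\eta,\Delta$ or $\delta_n$.*

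*(b) If $\Delta<2$, then $\liminf R_n^{\sin}\ge(2-\Delta)/(2+\Delta)$ for every sequence $\delta_n$.*

Part (a) allows $\delta_n\to0$. In that case no test can detect a single weakest sinusoid appreciably better than chance, even if its frequency and all the other sinusoids are revealed. The count remains estimable, however strong the other sinusoids are. The noiseless Hankel matrix always has rank at most $k$, so the confidence bound of Example A applies to $k/m$ even without (2.6).

### 2.4 Related work

For normal means, the phase function and the triangle density are due to Jin (2008). Cai and Jin (2010) found optimal rates under smoothness conditions. Carpentier and Verzelen (2019) found minimax separation distances for testing sparsity, up to constants, and the scale $1/\sqrt{\log n}$ appears in their work. For normal means, the new part of Theorem 2.2 is the exact limit. Its lower bound follows the familiar method of two priors whose Fourier transforms agree near the origin, as in Cai and Jin (2010). Example B is the window of van der Maas (1954). Wu and Yang (2019) used its polynomial analogue to estimate support sizes.

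For matrices, Kong and Valiant (2017) estimated covariance spectra from unbiased estimates of moments. Thépaut and Verzelen (2021) did so for singular values under independent additive noise. Jung, Chung and Lee (2020) estimated the number of weak spikes of known common strength in Wigner noise. These results do not cover Hankel noise.

Removing bias by adding imaginary noise goes back to Stefanski (1989). The proof of Theorem 1.1 bounds each Gaussian pairing separately, an idea from the noncommutative Khintchine inequality of Buchholz (2001). The quantities in (2.2) are the variance parameters of Bandeira, Boedihardjo and van Handel (2023).

For sinusoids, stability bounds for Hankel methods are well developed (Moitra, 2015; Liao and Fannjiang, 2016), and Lemma 5.3 below is of this classical kind. Counting by thresholding singular values, as in Liu and Zhang (2021), requires them to exceed the norm of the noise. In (2.7) that norm is of order $\sqrt{\log n}$ (Meckes, 2007). Such methods aim at the exact value of $k$. Theorem 2.3 shows that asking only for vanishing relative error lowers the energy scale from $\log n$ to $1/\log n$. Cai, Eldar and Li (2016) studied the different question of whether any off-grid sinusoid is present.

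## 3 Extensions

The noise level need not be known, provided that the rank is not too large.

**Theorem 3.1** *Let $Y=A+\sigma W$, where $\sigma\in[0,1]$ is unknown and $W$ is as in (2.1), with effective size $N$ and $E\|W\|_F^2=m$. Let $\epsilon_N$ be as in Theorem 2.2, and suppose $\delta_N\sqrt{\log N}\to\infty$. There is an estimator $\hat\epsilon$, not depending on $\sigma$, such that $\hat\epsilon/\epsilon(A)\to1$ in probability. The convergence is uniform over $\sigma$ and over $A\in\Theta(\epsilon_N,\delta_N)$ with $\epsilon(A)\le1/7$.*

This applies in the setting of Theorem 2.3(a) when $k\le n/14$.

For sinusoids with a known noise level, normality can be dropped.

**Theorem 3.2** *In (1.1), let the real and imaginary parts of the $z_l$ be independent, with mean 0, variance 1 and uniformly bounded fourth moments. The upper bound and the consistency statement for $\hat k$ in Theorem 2.3(a) remain true, with the same estimators.*

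The last two results concern standard Gaussian noise.

**Theorem 3.3** *(Images). Fix $d$ and $0<\beta<1/2$. Consider (1.1) with $l\in\{0,\dots,n_1-1\}^d$, $n=n_1^d$, $f_j\in(\mathbb R/\mathbb Z)^d$ and $k\ge n^{1-\beta}$. Suppose $|\mu_j|\ge\delta_n$, and the $f_j$ are at least $\Delta/n_1$ apart in the maximum norm. For each fixed $\Delta$ larger than a constant depending only on $d$, the minimax relative error for $k$ tends to zero if and only if $\delta_n\sqrt{\log n}\to\infty$.*

**Theorem 3.4** *(Change points). Let $X_j\sim N(\theta_j,1)$, $j=1,\dots,n$, be independent, and let $L=L_n$ be integers with $n/L\to\infty$. Suppose $\theta$ is constant on segments of length at least $L$, and every jump has size at least $\delta_n/\sqrt L$. Suppose the number $K$ of jumps is at least $(n/L)^{1-\beta}$, where $0<\beta<1/2$. The minimax relative error for $K$ tends to zero if and only if $\delta_n\sqrt{\log(n/L)}\to\infty$.*

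By comparison, guarantees for finding all the change points ask for $\delta_n^2$ of order $\log(n/L)$ (Frick, Munk and Sieling, 2014).

## 4 Discussion

### 4.1 Computation

The average $E'$ in (2.3) can be simulated. Each draw requires the eigenvalues of one $2m\times2m$ matrix. We have $|\operatorname{tr}e^M|\le\operatorname{tr}e^{(M+M^*)/2}$ (Bhatia, 1997, Section IX.3). By Jensen's inequality and Theorem 1.1 with $H=0$, one draw of the normalized trace therefore has second moment at most $e^{2t^2}$.

At $t=t_N$ we have $e^{t^2}\le N$. So $N^2$ draws give a simulation error no larger than the bound $v$ of Theorem 2.1.

### 4.2 Concluding remarks

The condition on $\beta$ cannot be dropped. If $\beta>1/2$, the results of Ingster (1997) and Donoho and Jin (2004), applied on the grid, show that amplitudes of order $\sqrt{\log n}$ are needed.

Several questions remain open:

- The two bounds of Theorem 2.2 differ when $\beta>0$.
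- That theorem describes the worst noise structure. A particular structure may allow smaller signals.
- For sinusoids we have found the threshold but not the exact limiting error, and the case $\Delta=2$ is not covered.
- The usable frequency grows only like $\sqrt{\log n}$, and we have not studied numerical performance.

## 5 Proofs

### 5.1 Proof of Theorem 1.1

Iterating Duhamel's formula gives

$$e^{iH+sG}=\sum_{j\ge0}s^j\int U_0GU_1\cdots GU_j\,d\tau,\qquad U_a=e^{i\tau_aH}.\tag{5.1}$$

The integral is over the simplex $\{\tau_a\ge0,\ \tau_0+\dots+\tau_j=1\}$, which has mass $1/j!$. The series is dominated in norm by the integrable variable $e^{|s|\|G\|}$, so we may take expectations term by term.

Odd terms vanish. For $j=2r$, Wick's formula writes the expected integrand as a sum, over the $(2r-1)!!$ pairings $\pi$ of $\{1,\dots,2r\}$, of

$$P_\pi=\sum U_0C_{l_1}U_1\cdots C_{l_{2r}}U_{2r}.$$

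Here the sum runs over all indices that agree within each pair. We claim that $\|P_\pi\|\le1$.

Tensor the underlying space with one copy of $\mathbb C^{p+1}$ for each pair, with basis $e_0,\dots,e_p$. For a pair $a$, let

$$R_a=\sum_{l=1}^pC_l\otimes e_le_0^*,$$

where $e_le_0^*$ acts on the copy belonging to $a$. Since $R_a^*R_a=\sum_lC_l^2\otimes e_0e_0^*$, each $R_a$ is a contraction.

In the product defining $P_\pi$, put $R_a$ in the right position of the pair $a$ and $R_a^*$ in its left position. Replace each $U$ by $U\otimes I$. Now compress this product of contractions to the vector $e_0\otimes\dots\otimes e_0$. The copy belonging to $a$ contributes

$$e_0^*(e_0e_{l'}^*)(e_le_0^*)e_0=1_{\{l=l'\}}.$$

The compression is therefore $P_\pi$, which proves the claim.

It follows that $\|Ee^{iH+sG}\|\le\sum_rs^{2r}(2r-1)!!/(2r)!=e^{s^2/2}$. Taking $r=2$ and all $U_a=I$ gives $\|EG^4\|\le3$. $\square$

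### 5.2 Proof of Theorem 2.1

Let $K_s=E'\exp(is\widetilde Y-s\widetilde W')$, so that

$$\hat\varphi(t)=1-\frac1{2m}\int\operatorname{tr}K_{t\xi}\;\omega(d\xi).$$

The symmetry of $W'$ gives $K_s^*=K_{-s}$, so $\hat\varphi$ is real. The matrix $\sum_l\widetilde B_l^2$ is block diagonal, with blocks $EWW^*$ and $EW^*W$. By Theorem 1.1,

$$\|K_s\|\le e^{s^2/2}\quad\text{for every value of }Y.\tag{5.2}$$

For the mean, consider $F(\zeta)=\operatorname{tr}\exp\{is(\widetilde A+\sum_l\zeta_l\widetilde B_l)\}$. This is an entire function on $\mathbb C^p$ with at most exponential growth. The vector $\zeta=g+ig'$ has the same law as $e^{i\alpha}\zeta$ for every real $\alpha$. Averaging over $\alpha$ and using the mean value property gives

$$E\operatorname{tr}K_s=EF(\zeta)=F(0)=2\sum_j\cos(s\,s_j(A)).$$

Integrating against $\omega$ proves unbiasedness.

For the fluctuations, let $K_{12}$ and $K_{21}$ be the off-diagonal blocks of $K_s$. Then

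$$\frac{\partial}{\partial g_l}\operatorname{tr}K_s=is\operatorname{tr}(\widetilde B_lK_s)=is\big[\operatorname{tr}(B_lK_{21})+\operatorname{tr}(B_l^*K_{12})\big].$$

The last condition in (2.2) says that $\sum_l|\operatorname{tr}(B_l^*M)|^2\le(m/N)\|M\|_F^2$. Each block has Frobenius norm at most $\sqrt m\,e^{s^2/2}$, by (5.2). So the gradient of $\operatorname{tr}K_s$ has length at most $2m|s|e^{s^2/2}/\sqrt N$, and

$$|\nabla_g\hat\varphi(t)|\le v\quad\text{everywhere}.\tag{5.3}$$

The Gaussian Poincaré and concentration inequalities complete the proof. $\square$

### 5.3 Proof of Theorem 2.2

**Lemma 5.1** *For $c>0$, the function $\cos\sqrt{x^2-c^2}/\cosh c$ is the characteristic function of a symmetric probability measure on $[-1,1]$.*

*Proof.* Apply (5.1) with $H=\operatorname{diag}(x,-x)$, $G=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $s=c$. The left side has trace $2\cos\sqrt{x^2-c^2}$. On the right, the trace of each integrand is either zero or a sum of two terms $e^{ix\xi}$, where $\xi=\pm\tau_0\pm\dots\pm\tau_j\in[-1,1]$. So the function is the Fourier transform of a nonnegative measure on $[-1,1]$. It is even and equals 1 at $x=0$. $\square$

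*Upper bound.* Lemma 5.1 with $c=\delta t$ and $x=tu$ justifies Example B, and hence (2.4). At $t=t_N$, the second term of (2.4) equals $t_N/(\log N)^4$, which tends to zero. Moreover $t_N^2\sim(1-2\beta)\log N$. Since $x\operatorname{sech}'(x)$ is bounded, replacing $t_N$ by $\sqrt{(1-2\beta)\log N}$ changes the first term by $o(1)$, uniformly in $\delta$. The middle inequality of the theorem holds by definition.

*Lower bound.* Passing to a subsequence, we may assume that $\delta_N\sqrt{(1-\beta)\log N}$ has a finite limit $c_0$, since the claim is trivial for an infinite limit. Fix $c>c_0$. It suffices to show that $\liminf R_N^{\rm means}\ge\operatorname{sech}c$. The constants below may depend on $c$.

Define

$$S(x)=\sqrt{x^2-c^2}\,\sin\sqrt{x^2-c^2},\qquad r(x)=\frac{c\sinh c}{xS(x)}.$$

The function $S$ is entire, with simple zeros at $\pm x_j$, where $x_j=\sqrt{c^2+\pi^2j^2}$ and $j\ge0$. The residues of $r$ are:

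- $-1$ at $0$;
- $c\sinh c/(2c^2)$ at $\pm x_0$;
- $(-1)^jc\sinh c/x_j^2$ at $\pm x_j$, for $j\ge1$.

Let $\nu=\nu_+-\nu_-$ be the signed measure that places these residues at the points $\pm x_j$. The classical expansions

$$\sum_{j\in\mathbb Z}\frac1{c^2+\pi^2j^2}=\frac{\coth c}c,\qquad\sum_{j\in\mathbb Z}\frac{(-1)^j}{c^2+\pi^2j^2}=\frac1{c\sinh c}$$

show that $\nu_\pm$ has mass $(\cosh c\pm1)/2$.

Put

$$\lambda=\frac{4\epsilon_N}{\cosh c-1},\qquad\epsilon_\pm=\frac{\lambda(\cosh c\pm1)}2,\qquad T=\sqrt{\log(N\lambda)}.$$

Then $\epsilon_-=2\epsilon_N$, $\epsilon_+\to0$ and $T^2\sim(1-\beta)\log N$. Under the prior $\Pi_\pm$, the means are independent. Each is zero with probability $1-\epsilon_\pm$, and otherwise equals $x/T$, with $x$ drawn from $\nu_\pm$ normalized. For large $N$, all nonzero means have size at least $c/T\ge\delta_N$.

Let $p_\pm$ be the density of one observation and $\phi$ the standard normal density. Since $\epsilon_+-\epsilon_-=\lambda$, we have $p_+-p_-=\lambda h$, where $h(y)$ is the sum of all residues of $r(x)\phi(y-x/T)$.

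Integrate around the rectangle $|\operatorname{Re}x|\le\pi(J+\frac12)$, $|\operatorname{Im}x|\le T^2$, and let $J\to\infty$. For large $|x|$, one branch of $\sqrt{x^2-c^2}$ equals $x+O(1/|x|)$. So $r=O(J^{-2})$ on the vertical sides, and their contribution vanishes. On the horizontal sides, write $x=T(u\pm iT)$. There, for large $T$,

$$|S(x)|\ge|x|e^{T^2}/4,\qquad|\phi(y-x/T)|=\phi(y-u)e^{T^2/2}.$$

Consequently,

$$|h(y)|\le\frac{Ce^{-T^2/2}}T\int\frac{\phi(y-u)}{u^2+T^2}\,du\le\frac{Ce^{-T^2/2}}{T(1+y^2)}.$$

Consecutive $x_j$ differ by at most $\pi$. For large $T$, the interval $[T|y|,T(|y|+1)]$ therefore contains at least $T/4$ of them. Each has $|\nu|$-mass at least $c\sinh c/\{2T^2(1+|y|)^2\}$. As $|\nu|$ is symmetric, this gives

$$p_+(y)+p_-(y)\ge\frac{\lambda}{CT(1+y^2)}.$$

Combining the last two displays,

$$\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int\frac{(p_+-p_-)^2}{p_++p_-}\le\frac{C\lambda e^{-T^2}}T=\frac C{NT}.$$

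Hence the total variation distance between the two laws of the whole sample tends to zero.

Take any estimator with maximal risk $R\le1$, and truncate it to $[0,2\epsilon_+]$. Under $\Pi_\pm$, the realized proportion divided by $\epsilon_\pm$ tends to 1 in probability, because $N\epsilon_\pm\to\infty$. With probability tending to one, the mean vector then lies in $\Theta$ and truncation does not increase the error. As $\epsilon_+/\epsilon_-$ is constant, it follows that $E_\pm|\hat\epsilon-\epsilon_\pm|\le(R+o(1))\epsilon_\pm$.

By the total variation bound, these two expectations sum to at least $(1-o(1))(\epsilon_+-\epsilon_-)$. Therefore

$$R\ge\frac{\epsilon_+-\epsilon_-}{\epsilon_++\epsilon_-}-o(1)=\operatorname{sech}c-o(1).\qquad\square$$

### 5.4 Proof of Theorem 2.3

We need one lemma for the noise and one for the signal.

**Lemma 5.2** *Let $(\xi_l)$ be a centered complex Gaussian vector with $E|\sum_lu_l\xi_l|^2\le\rho^2\sum_l|u_l|^2$ for all complex $u$. Let $l(a,a')$ be an $m\times m$ array of indices with no repetition in any row or column. Then $W=(\xi_{l(a,a')})/(\rho\sqrt m)$ has effective size $m$.*

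*Proof.* For a unit vector $x$, each coordinate of $Wx$ and of $W^*x$ has second moment at most $1/m$. This gives the first two conditions in (2.2).

Let $M_l$ be the sum of the entries of $M$ in the positions with index $l$. There are at most $m$ such positions. So $E|\operatorname{tr}(W^*M)|^2\le m^{-1}\sum_l|M_l|^2\le\|M\|_F^2$. $\square$

**Lemma 5.3** *Suppose the periodic sequence $(f_j)$ satisfies $f_{j+1}-f_j\ge\eta'/m$ and $f_{j+q}-f_j\ge q\Delta'/m$, where $\eta'>0$ and $\Delta'>1$. Let $V=(e(af_j))_{0\le a<m,\,1\le j\le k}$. Then $|Vb|^2\ge c\,m|b|^2$ for all $b\in\mathbb C^k$, where $c=c(q,\eta',\Delta')>0$.*

*Proof.* We use the theorem of Beurling and Kahane (Kahane, 1962; Komornik and Loreti, 2005, Chapter 9). It states that if the points of $\Lambda\subset\mathbb R$ are uniformly separated and $\lim_{R\to\infty}\sup_x\#(\Lambda\cap[x,x+R])/R<1$, then, for some $c>0$ and all finite sums,

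$$\int_0^1\Big|\sum_{\lambda\in\Lambda}b_\lambda e(\lambda x)\Big|^2dx\ge c\sum_\lambda|b_\lambda|^2.\tag{5.4}$$

One constant serves for all sets in which neighbors are at least $\eta'$ apart and any $q+1$ points span at least $q\Delta'$. Otherwise there would be finite sets of this kind whose best constants tend to zero. Translation does not change these constants, and a union of widely spaced translates would contradict (5.4).

Now let $F(x)=\sum_jb_je(f_j\lfloor x\rfloor)$, so that $|Vb|^2=m\int_0^1|F(mx)|^2dx$. The function $e(f_j(\lfloor x\rfloor-x))$ has period 1 and modulus 1. Its Fourier coefficients $\gamma_{jr}$ therefore satisfy $\sum_r|\gamma_{jr}|^2=1$. In $L^2[0,1]$,

$$F(mx)=\sum_{j=1}^k\sum_{r\in\mathbb Z}b_j\gamma_{jr}\,e\big(m(f_j+r)x\big).$$

Apply (5.4) to the partial sums, with $\Lambda=\{m(f_j+r)\}$, and pass to the limit. $\square$

*Part (a), upper bound.* By Lemma 5.2 with $\rho^2=2$, the noise in (2.7) has effective size $m$. The signal is

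$$A=(2mn)^{-1/2}\,V\operatorname{diag}(\mu_1,\dots,\mu_k)V^{\mathsf T}.$$

Since $m\ge n/2$, Lemma 5.3 applies with $\eta'=\eta/2$ and $\Delta'=\Delta/2>1$. So $A$ has rank $k$, and

$$s_k(A)\ge(2mn)^{-1/2}c\,m\,\delta_n\ge c\,\delta_n/2.$$

Now use (2.4) with $t_N^2\sim(1-2\beta)\log n$. Example B gives the stated bound, and Example A gives the consistency statement.

*Part (a), lower bound.* Put $Q=\lceil\Delta\rceil$ and $n'=\lfloor n/Q\rfloor$. Restrict the frequencies to $\{Qj/n:0\le j<n'\}$, so that (2.6) holds. Restrict the amplitudes to be real, and give unused frequencies amplitude zero.

The real parts of the corresponding unitary Fourier coefficients of $y$ are sufficient. They are $n'$ independent normal variables with unit variance, and their means are the amplitudes. Theorem 2.2 with $N=n'$ gives the bound.

*Part (b).* Put $l_0=\lfloor n/2\rfloor$. For $k>l_0$ and $M>0$, take $f_j=j/k$ and $\mu_j=(M/k)e(-jl_0/k)$. For $0\le l<n$ we have $|l-l_0|<k$, so

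$$\sum_{j=1}^k\mu_je(f_jl)=M\cdot1_{\{l=l_0\}}.$$

This does not depend on $k$. For large $n$ and $M$, both $k_1=l_0+1$ and $k_2=\lfloor n/\Delta\rfloor$ give signals in the class. Thus

$$R_n^{\sin}\ge\frac{k_2-k_1}{k_2+k_1}\longrightarrow\frac{2-\Delta}{2+\Delta}.\qquad\square$$

### 5.5 Proof of Theorem 3.1

Use the triangle density, and write $\epsilon=\epsilon(A)$. Put $T=t_N$ and $t=(T/\min\{\delta_N,1\})^{1/2}$. Then $t/T\to0$ and $\delta_Nt\to\infty$. So $\varphi(t;A)$ and $\varphi(T;A)$ are both $\epsilon(1+o(1))$.

For $b\in[0,1]$, let $\hat\varphi_b$ be (2.3) with $bW'$ in place of $W'$. Let $\hat b$ be the smallest $b$ on the grid $b^2\in\{0,1/N,\dots,1\}$ such that

$$\hat\varphi_b(T)\le\min\{1/6,\;2\hat\varphi_b(t)\}.\tag{5.5}$$

Put $\hat b=1$ if there is none. The estimator is $\hat\epsilon=\hat\varphi_{\hat b}(t)$.

For $b\le\sigma$, put $u=\sqrt{\sigma^2-b^2}$. Split $\sigma W$ in law into independent parts of levels $u$ and $b$. Theorem 2.1 then gives

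$$E\hat\varphi_b(\tau)=D(u,\tau):=E\varphi(\tau;A+uW).$$

The bound (5.3) still holds, since $b,\sigma\le1$. By a union bound, with probability tending to one,

$$|\hat\varphi_b(\tau)-D(u,\tau)|\le2\sqrt{\log N}\;Te^{T^2/2}/\sqrt N=o(\epsilon_N)$$

for $\tau\in\{t,T\}$ and all grid points $b\le\sigma$. We work on this event, and use two estimates for $D$.

First, Duhamel's formula and the Cauchy–Schwarz inequality bound the second derivative of $u\mapsto\operatorname{tr}e^{is(\widetilde A+u\widetilde W)}$ by $2s^2\|W\|_F^2$. The first derivative at zero has mean zero. Hence

$$|D(u,\tau)-\varphi(\tau;A)|\le u^2\tau^2.\tag{5.6}$$

Second, a randomly chosen singular value of $W$ has second moment 1 and, by Theorem 1.1, fourth moment at most 3. By the Paley–Zygmund inequality, it is at least $1/10$ with probability at least $0.99^2/3>0.32$. Adding $A$ lowers the number of singular values above any level by at most $\operatorname{rank}(A)\le m/7$. Therefore

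$$D(u,T)\ge0.177\inf_{x\ge uT/10}\big[1-\psi(x;1)\big].\tag{5.7}$$

The right side exceeds $0.169>1/6$ when $uT\ge100$. It is at least $cu^2T^2$ when $uT\le100$, for an absolute constant $c>0$.

At the largest grid point $b\le\sigma$ we have $u^2\le1/N$. By (5.6), both statistics in (5.5) are then $\epsilon(1+o(1))$, so (5.5) holds. Thus $\hat b\le\sigma$.

Let $\hat u=\sqrt{\sigma^2-\hat b^2}$. By (5.5) and (5.7), $\hat uT\le100$. Using (5.6) as well,

$$c\,\hat u^2T^2\le D(\hat u,T)\le2D(\hat u,t)+o(\epsilon)\le3\epsilon+2\hat u^2t^2.$$

Since $t/T\to0$, we get $\hat u^2t^2=o(\epsilon)$. Now (5.6) gives $\hat\epsilon=\epsilon(1+o(1))$. All the bounds are uniform in $A$ and $\sigma$. $\square$

### 5.6 Proof of Theorem 3.2

Regard $F=1-\hat\varphi(t)$, with $t\ge1$, as a function of the real noise coordinates $g_l$. The copy $W'$ remains Gaussian. There are at most $4m$ coordinates, and $\|B_l\|=(2m)^{-1/2}$ for each. The bounds (5.2) and (5.3) are pointwise, so they remain valid.

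As a function of one coordinate, $F$ is entire of exponential type at most $t\|B_l\|$. It is bounded by $e^{t^2/2}$ on the real line. Bernstein's inequality for such functions gives

$$|\partial_l^jF|\le M_j:=(t/\sqrt{2m})^je^{t^2/2}.$$

Replace the coordinates by Gaussian ones, one at a time. The first two moments agree, so Taylor's formula shows that $EF$ changes by at most $CmM_3$ in total.

For the variance, let $g^{(l)}$ be $g$ with its $l$-th coordinate set to zero. The Efron–Stein inequality and Taylor's formula give

$$\operatorname{Var}F\le\sum_lE\big[F(g)-F(g^{(l)})\big]^2\le\sum_l\Big(2E\big[\partial_lF(g^{(l)})\big]^2+CM_2^2\Big).$$

Since $|\partial_lF(g^{(l)})|\le|\partial_lF(g)|+M_2|g_l|$, (5.3) yields $\operatorname{Var}F\le4v^2+CmM_2^2$. Altogether,

$$E|\hat\varphi(t)-\varphi(t;A)|\le Ct^3e^{t^2/2}/\sqrt m.$$

At $t=t_N$ this is $o(\epsilon_N)$. The rest of the upper bound in Section 5.4 is unchanged. $\square$

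### 5.7 Proof of Theorem 3.3

Put $m_1=\lceil n_1/2\rceil$ and $m=m_1^d$. Form (2.7) with $a,a'\in\{0,\dots,m_1-1\}^d$. Lemma 5.2 applies as before.

There is a constant $D_d$ such that (5.4) holds on $[0,1]^d$ for every set whose points are at least $D_d$ apart (Kahane, 1962; Komornik and Loreti, 2005, Chapter 8). The proof of Lemma 5.3, with integer parts taken coordinatewise, then gives $|Vb|^2\ge c\,m|b|^2$ whenever $\Delta\ge2D_d$. Sufficiency follows from (2.4).

For necessity, restrict the frequencies to a grid of spacing $\lceil\Delta\rceil/n_1$, as in Section 5.4. This gives $\lfloor n_1/\lceil\Delta\rceil\rfloor^d$ normal means, to which Theorem 2.2 applies. $\square$

### 5.8 Proof of Theorem 3.4

Put $m=\lceil2n/L\rceil$ and $X_0=X_n$. For $|l|<m$, let

$$c_l=\sum_{j=0}^{n-1}(X_{j+1}-X_j)\,e(jl/n)=\big(e(-l/n)-1\big)\sum_{j=1}^nX_j\,e(jl/n).$$

We have $|e(-l/n)-1|\le2\pi m/n$, and each residue modulo $n$ occurs at most four times among these $l$. By Parseval's identity, the noise in $(c_l)$ satisfies the hypothesis of Lemma 5.2 with $\rho=4\pi m/\sqrt n$. So the noise in $Y=(c_{a-a'})_{0\le a,a'<m}/(\rho\sqrt m)$ has effective size $m$.

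The signal is $A=VDV^*/(\rho\sqrt m)$. The frequencies of $V$ are $0$ and the $K$ change points divided by $n$. The diagonal matrix $D$ contains $\theta_1-\theta_n$ and the $K$ jumps. The frequencies are at least $L/n\ge2/m$ apart on the circle. Lemma 5.3 and $mL\le3n$ give

$$\operatorname{rank}(A)\le K+1,\qquad s_K(A)\ge\frac{c\,m\,\delta_n}{\rho\sqrt{mL}}\ge c'\delta_n.$$

With the triangle density, it follows that

$$K\big[1-4/(c'\delta_nt)^2\big]\le m\varphi(t;A)\le K+1.$$

Take $t$ from (2.5), with $N=m$ and $\epsilon_N=(n/L)^{1-\beta}/m$. By Theorem 2.1, $m\hat\varphi(t)$ is uniformly ratio consistent when $\delta_n\sqrt{\log(n/L)}\to\infty$.

For necessity, cut the sequence into blocks of length $L$, and put $n'=\lfloor(n/L-1)/2\rfloor$. Let $\theta$ equal $\mu_j/\sqrt L$ on block $2j$ for $j\le n'$, and zero elsewhere. Then $K=2\,\#\{j:\mu_j\ne0\}$. The sums over these even blocks, divided by $\sqrt L$, are sufficient and are independent $N(\mu_j,1)$. Theorem 2.2 completes the proof. $\square$
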